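\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsfonts}
\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\ind}{{\mathbb{I}}}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of consistency for nearest neighbor estimates of the Kullback--Leibler divergence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip0.5cm
{\small
{\bf Abstract} Bulinski and Dimitrov proved that the $k$-nearest neighbor estimates of the Kullback--Leibler divergence between two densities in $\mathbb{R}^d$ are asymptotically unbiased and $L^2$-consistent, under integral conditions on local maximal and minimal functions of the densities. We give a short elementary proof of both theorems. Its core is one tail inequality for the nearest neighbor distance, obtained from a union bound and a comparison of volumes. The proof also gives more: for every $\nu\geq 1$, the estimates converge in $L^\nu$ as soon as four logarithmic moments of order $\nu$ are finite. The Kozachenko--Leonenko entropy estimates are covered as well.}

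\vskip0.2cm
\noindent
{\bf AMS (2010) Subject Classification} 60F25, 62G20, 62H12

\section{Introduction}

The Kullback--Leibler divergence is a basic means of comparing two distributions in statistics, information theory and machine learning. Let $X$ and $Y$ be independent random vectors in $\mathbb{R}^d$ whose laws $\p_X$ and $\p_Y$ have densities $p$ and $q$ with respect to the Lebesgue measure $\mu$. For $\p_X\ll\p_Y$ the divergence equals
$$
D(\p_X||\p_Y)=\int_{\mathbb{R}^d}p(x)\log\frac{p(x)}{q(x)}\,dx=\e\log\frac{p(X)}{q(X)}.
$$

Suppose that we observe copies $X_1,\ldots,X_n$ of $X$ and $Y_1,\ldots,Y_m$ of $Y$, all independent. Fix $k,l\in\mathbb{N}$ and let $n>k$, $m\geq l$. Denote by $R_{n,k}(i)$ the $k$-th smallest of the Euclidean distances $\|X_i-X_j\|$, $j\leq n$, $j\neq i$, and by $V_{m,l}(i)$ the $l$-th smallest of the distances $\|X_i-Y_j\|$, $j\leq m$. Both are positive almost surely. With $\psi=\Gamma'/\Gamma$, the estimate under study is
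\begin{equation}\label{est}
\widehat{D}_{n,m}(k,l):=\psi(k)-\psi(l)+\frac1n\sum_{i=1}^n\log\frac{mV_{m,l}^d(i)}{(n-1)R_{n,k}^d(i)}.
\end{equation}

Statistics of this kind originate in the entropy estimate of Kozachenko and Leonenko \cite{KL}. Their divergence versions appear in \cite{LPS} and \cite{WKV}. The limit law of a single summand is easy to find. The difficulty is to pass from convergence in law to convergence of moments, and gaps in early proofs were pointed out in \cite{PPS} and \cite{PY11}. Bulinski and Dimitrov \cite{BD}, building on their work \cite{BDent} on entropy, established asymptotic unbiasedness and $L^2$-consistency of \eqref{est} with no smoothness or bounded support assumptions. They bound the conditional law of $V_{m,l}(1)$ given $X_1=x$ through local maximal and minimal functions of $q$, treating four ranges of integration. This is done for the first moment and again for the second, after which three families of covariances are analyzed.

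We do not seek bounds for each $x$. Once $X_1$ is left random, small distances are controlled by a union bound. For large distances we replace $X_1$, at the cost of the ratio $p/q$, by one more point of the $Y$-sample. By symmetry it then suffices to count the isolated points of that sample, and a ball has room for only a few of them. The resulting inequality \eqref{tail} serves for moments of every order. Truncation then reduces consistency to a statement about bounded variables, and the Minkowski inequality makes covariances between the two kinds of distances unnecessary.

Several ingredients are known. The Gamma limit law is standard \cite{LPS}, and the two-point version reproved below is in \cite{BD}. Deriving a law of large numbers from a two-point Poisson limit and uniform integrability is the scheme of Penrose and Yukich \cite{PY03}. Packing balls of half the nearest neighbor radius is a classical device (see, e.g., \cite{BiD}, \cite{LLC}), and in \cite{PY11} symmetry is combined with deterministic bounds to control power moments within one sample. Our contribution is the two-sample inequality \eqref{tail} and the observation that no other integrability estimate is required.

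The closest later work we know is that of Devroye and Gy\"orfi \cite{DG}. For $k=1$ and finite entropy, they show that the entropy estimate is $L^1$-consistent if and only if $\e\log(1+\|X\|)<\infty$. Their proof uses the Hardy--Littlewood maximal inequality, an Efron--Stein type inequality and a covering of $\mathbb{R}^d$ by cones. None of these is needed here, and the sufficiency part of their theorem is a special case of Corollary \ref{cor2}. Zhao and Lai \cite{ZL} obtain convergence rates for \eqref{est} with $k=l$, assuming smoothness and, for the variance, a bounded ratio $p/q$. We do not address rates.

Section 2 states the results. Theorem \ref{th1} is proved in Section 3 and Theorem \ref{th2} in Section 4. The Appendix verifies that the hypotheses of \cite{BD} imply ours.

\section{Main results}

Throughout, $B(x,r)$ is the closed ball with center $x$ and radius $r$, $v_d:=\mu(B(0,1))$, and $\|\cdot\|_\nu$ is the norm in $L^\nu=L^\nu(\p)$. For $\nu\geq1$ we use the following condition.

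\vskip0.2cm
\noindent
$(H;\nu)$ The random variables $\log p(X)$, $\log q(X)$, $\log(1+\|X\|)$ and $\log(1+\|Y\|)$ belong to $L^\nu$.
\vskip0.2cm

\noindent
It entails that $q(X)>0$ a.s., so that $\p_X\ll\p_Y$, and that $D(\p_X||\p_Y)$ is finite.

\begin{thm}\label{th1}
Under $(H;1)$, for all fixed $k,l\in\mathbb{N}$,
\begin{equation}\label{main1}
\lim_{n,m\to\infty}\e\widehat{D}_{n,m}(k,l)=D(\p_X||\p_Y).
\end{equation}
\end{thm}

\begin{thm}\label{th2}
Let $\nu\geq1$. Under $(H;\nu)$, for all fixed $k,l\in\mathbb{N}$,
\begin{equation}\label{main2}
\lim_{n,m\to\infty}\e\big|\widehat{D}_{n,m}(k,l)-D(\p_X||\p_Y)\big|^\nu=0.
\end{equation}
\end{thm}

No relation between $n$ and $m$ is imposed. To compare with \cite{BD} we recall the functionals used there, which play no role in Sections 3 and 4. For a density $f$, let $M_f(x,R)$ and $m_f(x,R)$ be the supremum and the infimum over $r\in(0,R]$ of the averages $(v_dr^d)^{-1}\int_{B(x,r)}f(y)\,dy$. With $1/0:=\infty$, put
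$$
Q_{p,f}(\varepsilon,R):=\e M_f^{\varepsilon}(X,R),\qquad T_{p,f}(\varepsilon,R):=\e\, m_f^{-\varepsilon}(X,R).
$$
Let $e_{[0]}:=1$, $e_{[N]}:=\exp e_{[N-1]}$, and let $\log_{[N]}$ be the $N$-fold iterated logarithm. Put $G_N(z):=z\log_{[N]}z$ for $z>e_{[N-1]}$ and $G_N(z):=0$ otherwise, and
$$
K_{p,f}(\nu,N):=\iint_{\|x-y\|>e_{[N]}}G_N\big(\log^\nu\|x-y\|\big)p(x)f(y)\,dx\,dy.
$$

\begin{lem}\label{lem1}
Let $\nu\geq1$. Suppose that
$$
K_{p,q}(\nu,N),\quad Q_{p,q}(\varepsilon_1,R_1),\quad T_{p,q}(\varepsilon_2,R_2),\quad Q_{p,p}(\varepsilon_3,R_3),\quad T_{p,p}(\varepsilon_4,R_4)
$$
are finite for some $N\in\mathbb{N}$ and some positive $\varepsilon_i,R_i$. Then $(H;\nu)$ holds.
\end{lem}

This lemma, proved in the Appendix, yields both main theorems of \cite{BD}.

\begin{cor}[\cite{BD}, Theorems 1 and 2]\label{cor1}
If the hypotheses of Lemma \ref{lem1} hold with $\nu=1$, the estimates \eqref{est} are asymptotically unbiased. If they hold with $\nu=2$, the estimates are $L^2$-consistent.
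\end{cor}

\begin{rem}
\normalfont
In \cite{BD} the functional $K_{p,p}$ is also assumed finite, which turns out to be unnecessary. Moreover, for $\nu=1,2$, condition $(H;\nu)$ is strictly weaker than the hypotheses of Lemma \ref{lem1}. Take $d=1$ and $p(x)=q(x)=3x^{-1}(\log x)^{-4}$ for $x>e$. Then $(H;2)$ holds, whereas $T_{p,p}(\varepsilon,R)\geq\int_e^\infty p^{1-\varepsilon}(x)\,dx=\infty$ for all $\varepsilon,R>0$. For two nondegenerate Gaussian laws $(H;\nu)$ holds for every $\nu$, because $\log p$ and $\log q$ are polynomials.
\end{rem}

The proof also covers the Kozachenko--Leonenko estimate
$$
\widehat{H}_n(k):=\frac1n\sum_{i=1}^n\log\big((n-1)v_dR_{n,k}^d(i)\big)-\psi(k)
$$
of the entropy $H(X):=-\e\log p(X)$.

\begin{cor}\label{cor2}
Let $\nu\geq1$ and $k\in\mathbb{N}$. If $\log p(X)$ and $\log(1+\|X\|)$ belong to $L^\nu$, then $\widehat{H}_n(k)\to H(X)$ in $L^\nu$ as $n\to\infty$.
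\end{cor}

\section{Proof of Theorem \ref{th1}}

We assume $(H;\nu)$ with an arbitrary $\nu\geq1$, so that the same work serves for Theorem \ref{th2}. Put
\begin{align*}
\eta_m(i)&:=\log\big(m\,v_d\,q(X_i)V_{m,l}^d(i)\big)-\psi(l),\\
\widetilde\eta_n(i)&:=\log\big((n-1)\,v_d\,p(X_i)R_{n,k}^d(i)\big)-\psi(k).
\end{align*}
Each of these two families is exchangeable in $i=1,\ldots,n$, and
\begin{equation}\label{dec}
\widehat{D}_{n,m}(k,l)=\frac1n\sum_{i=1}^n\log\frac{p(X_i)}{q(X_i)}+\frac1n\sum_{i=1}^n\eta_m(i)-\frac1n\sum_{i=1}^n\widetilde\eta_n(i).
\end{equation}
Let $\xi$ have the Gamma density $u^{l-1}e^{-u}/\Gamma(l)$, $u>0$, and let $\eta:=\log\xi-\psi(l)$. Since $\e\log\xi=\Gamma'(l)/\Gamma(l)$, we have $\e\eta=0$. Everything follows from two facts.

\vskip0.2cm
{\it Statement 1}. As $m\to\infty$, the pair $(\eta_m(1),\eta_m(2))$ converges in law to a pair of independent copies of $\eta$.

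{\it Statement 2}. The family $\{|\eta_m(1)|^\nu\}_{m\geq l}$ is uniformly integrable.
\vskip0.2cm

Step 1 proves the first statement and Steps 2 and 3 prove the second. Step 4 transfers them to $\widetilde\eta_n$ and concludes.

\vskip0.2cm
{\it Step 1}. Let $A$ be the set of points $x$ such that $q(x)>0$ and the average of $q$ over $B(x,r)$ tends to $q(x)$ as $r\to0$. By the Lebesgue differentiation theorem this convergence holds $\mu$-a.e., so $\p_X(A)=1$. Thus $X_1$ and $X_2$ are almost surely distinct points of $A$.

Fix distinct $x_1,x_2\in A$ and $u_1,u_2>0$. For $i=1,2$, let $B_i$ be the closed ball with center $x_i$ and volume $u_i/(mq(x_i))$. Let $w_i:=\p_Y(B_i)$, and let $S_i$ be the number of points $Y_1,\ldots,Y_m$ in $B_i$. Then $mw_i\to u_i$. For large $m$ the two balls are disjoint, and hence, for $z_1,z_2\in[0,1]$,
\begin{equation}\label{gf}
\e z_1^{S_1}z_2^{S_2}=\big(1+w_1(z_1-1)+w_2(z_2-1)\big)^m\to e^{u_1(z_1-1)}e^{u_2(z_2-1)}.
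\end{equation}
So $(S_1,S_2)$ converges in law to a pair of independent Poisson variables with means $u_1$ and $u_2$. A Poisson variable with mean $u$ is less than $l$ with probability $\p(\xi>u)$. Therefore
\begin{gather*}
\p\big(\eta_m(i)>\log u_i-\psi(l),\ i=1,2\,\big|\,X_1=x_1,X_2=x_2\big)\\
=\p(S_1<l,\,S_2<l)\to\p(\xi>u_1)\,\p(\xi>u_2).
\end{gather*}
Integrating over $(x_1,x_2)$, we obtain Statement 1 by bounded convergence.

\vskip0.2cm
{\it Step 2}. Write $\rho:=V_{m,l}(1)$ and
$$
W:=\max\Big\{1,\;p(X_1),\;\frac{p(X_1)}{q(X_1)},\;\|X_1\|,\;\|Y_1\|,\ldots,\|Y_l\|\Big\}.
$$
This variable does not depend on $m$, and $\log W\in L^\nu$ by $(H;\nu)$. We claim that, for all $m\geq l$ and $t\geq1$,
\begin{equation}\label{tail}
\p\big(|\log(m\rho^d)|>(d+2)\log t\big)\leq\p(W>t)+\frac{v_d+4^dl}{t}.
\end{equation}

{\it Part (2a): small distances}. Let $r>0$. For every $y$, the integral of $p$ over $B(y,r)\cap\{p\leq t\}$ is at most $tv_dr^d$. A union bound and conditioning on $Y_1$ give
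\begin{equation}\label{small}
\p(\rho\leq r,\,W\leq t)\leq m\,\p\big(\|X_1-Y_1\|\leq r,\;p(X_1)\leq t\big)\leq v_d\,t\,mr^d.
\end{equation}

{\it Part (2b): large distances}. We show that, for $r>0$,
\begin{equation}\label{large}
\p(\rho>r,\,W\leq t)\leq\frac{4^dl\,t^{d+1}}{mr^d}.
\end{equation}
If $W\leq t$, then $X_1,Y_1,\ldots,Y_l$ lie in $B(0,t)$ and so $\rho\leq2t$. Hence we may assume $r\leq2t$.

Add to the sample one more independent point $Y_0$ with density $q$. Call $Y_j$, $0\leq j\leq m$, {\it isolated} if $\|Y_j\|\leq t$ and $B(Y_j,r)$ contains fewer than $l$ of the other $m$ points. Let $J$ be the number of isolated points. The balls of radius $r/2$ around the isolated points lie in $B(0,2t)$. No $l+1$ of these balls have a common point, since otherwise each of their centers would have $l$ other centers within distance $r$. Comparing volumes, we get $J(r/2)^d\leq l(2t)^d$, that is,
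$$
J\leq l(4t/r)^d.
$$
Let $\pi(x)$ be the probability that $B(x,r)$ contains fewer than $l$ of the points $Y_1,\ldots,Y_m$. On $\{W\leq t\}$ we have $\|X_1\|\leq t$ and $p(X_1)\leq tq(X_1)$. Thus
\begin{align*}
\p(\rho>r,\,W\leq t)&\leq\int_{B(0,t)\cap\{p\leq tq\}}\pi(x)p(x)\,dx\leq t\int_{B(0,t)}\pi(x)q(x)\,dx\\
&=t\,\p(Y_0\text{ is isolated})=\frac{t\,\e J}{m+1},
\end{align*}
where the last equality holds because $Y_0,\ldots,Y_m$ are exchangeable. This proves \eqref{large}.

Choosing $mr^d=t^{-(d+2)}$ in \eqref{small} and $mr^d=t^{d+2}$ in \eqref{large} gives \eqref{tail}.

\vskip0.2cm
{\it Step 3}. Let $Z_m:=|\log(m\rho^d)|/(d+2)$. By \eqref{tail} with $t=e^a$, for every $b\geq0$,
\begin{align*}
\e(Z_m^\nu-b^\nu)^+&=\int_b^\infty\nu a^{\nu-1}\p(Z_m>a)\,da\\
&\leq\int_b^\infty\nu a^{\nu-1}\big(\p(\log W>a)+(v_d+4^dl)e^{-a}\big)\,da.
\end{align*}
The last integral does not depend on $m$. It is finite since $\log W\in L^\nu$, so it tends to $0$ as $b\to\infty$. Hence $\{Z_m^\nu\}_{m\geq l}$ is uniformly integrable. Statement 2 follows, because
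$$
|\eta_m(1)|\leq(d+2)Z_m+|\log(v_d\,q(X_1))-\psi(l)|
$$
and the second term is a fixed element of $L^\nu$.

\vskip0.2cm
{\it Step 4}. Both statements hold for $\widetilde\eta_n$, with $k$ in place of $l$. To see this, take $q=p$, $l=k$ and $m=n-1$, and note that $(H;\nu)$ remains valid. Then $\widetilde\eta_n(1)$ has the same law as $\eta_m(1)$, which gives Statement 2. In Step 1, once $B_1$ and $B_2$ are disjoint, neither contains the center of the other. So only $X_3,\ldots,X_n$ are counted, and the exponent $m$ in \eqref{gf} becomes $m-1$. The limit is the same, which gives Statement 1.

Convergence in law together with uniform integrability implies convergence of means (\cite{Bil}, Theorem 3.5). Thus $\e\eta_m(1)\to0$ and $\e\widetilde\eta_n(1)\to0$. Taking expectations in \eqref{dec}, we obtain \eqref{main1}. $\square$

\section{Proof of Theorem \ref{th2}}

The first average in \eqref{dec} has i.i.d.\ terms in $L^\nu$, so it tends to $D(\p_X||\p_Y)$ in $L^\nu$ by the law of large numbers. It remains to show that the other two averages tend to $0$ in $L^\nu$.

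For $b>0$, let
$$
\tau_b(z):=\max\{-b,\min\{z,b\}\},\qquad c_b:=\e\tau_b(\eta),\qquad h:=\tau_b-c_b.
$$
The function $h$ is continuous, $|h|\leq2b$ and $\e h(\eta)=0$. By exchangeability and Statement 1,
\begin{equation}\label{bounded}
\e\Big(\frac1n\sum_{i=1}^nh(\eta_m(i))\Big)^2\leq\frac{4b^2}{n}+\big|\e\,h(\eta_m(1))h(\eta_m(2))\big|\to0,\quad n,m\to\infty.
\end{equation}
These averages are bounded by $2b$, so they tend to $0$ in $L^\nu$ as well. Since $|z-h(z)|\leq|c_b|+|z|\ind\{|z|>b\}$, the Minkowski inequality yields
\begin{equation}\label{trunc}
\limsup_{n,m\to\infty}\Big\|\frac1n\sum_{i=1}^n\eta_m(i)\Big\|_\nu\leq|c_b|+\sup_{m\geq l}\big\|\eta_m(1)\ind\{|\eta_m(1)|>b\}\big\|_\nu.
\end{equation}
Let $b\to\infty$. Then $c_b\to\e\eta=0$, and the supremum tends to $0$ by Statement 2. We have used only exchangeability and the two statements, so the same argument applies to $\widetilde\eta_n$. This proves \eqref{main2}. $\square$

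\vskip0.2cm
Corollary \ref{cor2} follows on taking $q=p$, because
$$
\widehat{H}_n(k)=\frac1n\sum_{i=1}^n\widetilde\eta_n(i)-\frac1n\sum_{i=1}^n\log p(X_i).
$$

\begin{rem}
\normalfont
Remark 2 of \cite{BD} allows the $i$-th summand of the estimate to use its own nonrandom orders $k_i,l_i$, bounded by a constant, with the correction $\psi(k_i)-\psi(l_i)$. Relations \eqref{bounded} and \eqref{trunc} remain true when the sums run over any nonrandom subset of $\{1,\ldots,n\}$ and the factor $1/n$ is kept. Grouping the indices by the value of $l_i$, and then of $k_i$, extends Theorem \ref{th2}, and with it Theorem \ref{th1}, to those estimates.
\end{rem}

\appendix

\section{Proof of the auxiliary result}

{\it Proof of Lemma \ref{lem1}}. By the Lebesgue differentiation theorem,
$$
m_q(X,R_2)\leq q(X)\leq M_q(X,R_1)\quad\text{a.s.}
$$
There is a constant $c$ such that $|\log z|^\nu\leq c(z^{\varepsilon_1}+z^{-\varepsilon_2})$ for all $z\geq0$, both sides being infinite at $z=0$. Hence
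$$
\e|\log q(X)|^\nu\leq c\big(Q_{p,q}(\varepsilon_1,R_1)+T_{p,q}(\varepsilon_2,R_2)\big)<\infty.
$$
The same argument with $p$ in place of $q$ gives $\log p(X)\in L^\nu$.

Next, $\log_{[N]}z\geq1$ for $z\geq e_{[N]}$, so $z\leq e_{[N]}+G_N(z)$ for all $z\geq0$. Therefore
$$
\e\big(\log^\nu\|X-Y\|\;\ind\{\|X-Y\|>e_{[N]}\}\big)\leq e_{[N]}+K_{p,q}(\nu,N)<\infty,
$$
and thus $\log(1+\|X-Y\|)\in L^\nu$. By the Fubini theorem, $\log(1+\|X-y\|)\in L^\nu$ for at least one $y\in\mathbb{R}^d$. As $1+\|X\|\leq(1+\|X-y\|)(1+\|y\|)$, we get $\log(1+\|X\|)\in L^\nu$. Exchanging the roles of $X$ and $Y$ gives $\log(1+\|Y\|)\in L^\nu$. $\square$

\end{document}
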